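# FIXED POINTS OF DEMICONTRACTIVE MAPPINGS ON POSITIVE DEFINITE MATRICES ARE CRYPTOGRAPHICALLY HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the ellipsoid method finds an ε-approximate fixed point of a demicontractive mapping at a cost polynomial in the dimension and in log(1/ε). We show that no such algorithm, even a randomized one, exists on the Hadamard manifold of positive definite matrices, provided that there are pseudorandom functions with branching programs of polynomial size. This hypothesis holds if factoring Blum integers is hard on average. The mapping is given by an oracle, and it may be taken continuous and quasinonexpansive, with a unique fixed point near the identity. Under the same hypothesis, geodesic convex feasibility with a separation oracle cannot be solved in polynomial time on this manifold. Both statements follow from an unconditional reduction.

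**Keywords.** Demicontractive mapping; Ellipsoid method; Hadamard manifold; Positive definite matrix; Pseudorandom function.

## 1. Introduction

In 2002, Ferreira and Oliveira [6] carried the proximal point method over to Hadamard manifolds. In 2022, Chang, Wang, Zhao and Tang [2] combined it with a multistep iteration and proved convergence to a common solution of finitely many minimization problems and fixed point problems of demicontractive mappings. They did not estimate the work needed to reach a given accuracy. For a single mapping, the usual argument gives a residual ε within $O(\varepsilon^{-2})$ steps.

In Euclidean space much more is possible. In 1993, Sikorski, Tsay and Woźniakowski [18] applied the ellipsoid method to fixed points; see also [10]. Each evaluation of the mapping yields a half-space containing the fixed points, and such half-spaces lead to a cost polynomial in the dimension and in $\log(1/\varepsilon)$. This applies to demicontractive mappings as well (Remark 2.5). It is an instance of the principle that a separation oracle suffices for convex feasibility [7].

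In 2018, Rusciano [17] showed that polynomially many half-spaces also suffice on Hadamard manifolds of bounded curvature. However, no efficient way to compute his query points is known. In 2023, Criscitiello, Martínez-Rubio and Boumal [5] gave an efficient method in constant curvature. They asked for a polynomial method for geodesic convex minimization in general, and singled out the manifold $\mathbb P_n$ of positive definite $n\times n$ matrices. Recently, such a minimization method was announced for locally symmetric manifolds [20]. The lower bounds in [3, 4, 8], including the bound for the cutting-planes game in [4], count oracle calls and do not exclude polynomial time.

The purpose of this article is to show that the fixed point part of the problem in [2] admits no polynomial method on $\mathbb P_n$, under a standard cryptographic hypothesis. Suppose that an algorithm, running in time polynomial in $n$ and $\log(1/\varepsilon)$, does one of the following:

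- it finds ε-approximate fixed points of continuous quasinonexpansive mappings of $\mathbb P_n$, given by an oracle and having a unique fixed point in the unit ball about the identity;
- it finds a point in a geodesic convex subset of that ball, given by a separation oracle and containing a ball of radius ε.

We prove that this algorithm breaks every pseudorandom function family with branching programs of polynomial size. In particular, it can be used to factor random Blum integers with non-negligible probability. Our result does not cover nonexpansive mappings or the minimization of geodesic convex functions.

The proof lets the curvature of $\mathbb P_n$ evaluate a branching program. The values of the program become "passwords", which the algorithm must collect one at a time. Several ingredients have classical origins. Reading sums over paths from a matrix expression goes back to Valiant [19], and slow counters to Klee and Minty [12]. Hiding a solution behind concentration of measure is familiar from Nemirovski [15]. The use of cryptography follows Kearns and Valiant [11] and Razborov and Rudich [16].

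## 2. Preliminaries

We use the following facts about $\mathbb P_n$; see [1, Chapter 6]. With the metric $\langle U,V\rangle_Y=\operatorname{tr}(Y^{-1}UY^{-1}V)$, it is a Hadamard manifold, and

$$\exp_Y^{-1}P=Y\log(Y^{-1}P),\qquad d^2(Y,P)=\operatorname{tr}\log^2(P^{-1/2}YP^{-1/2}).$$

The Riemannian gradient of $d^2(\cdot,P)$ at $Y$ is $-2\exp_Y^{-1}P$. Moreover,

$$\|\exp_Y^{-1}X-\exp_Y^{-1}X'\|_Y\le d(X,X'). \tag{2.1}$$

For a matrix $X$, we write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $|X|$ for the sum of the absolute values of the entries.

**Definition 2.1.** Let $0\le\varkappa<1$. A mapping $T$ with $Fix(T)\neq\emptyset$ is *$\varkappa$-demicontractive* if

$$d^2(TY,P)\le d^2(Y,P)+\varkappa\, d^2(Y,TY)$$

for all $Y$ and all $P\in Fix(T)$. It is *quasinonexpansive* if this holds with $\varkappa=0$.

**Lemma 2.2.** *If $Y=I+B$ and $P=I+A$ are positive definite, then*

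$$\exp_Y^{-1}P=(A-B)-\int_0^1 s\,(A-B)\big(I+sA+(1-s)B\big)^{-1}(A-B)\,ds. \tag{2.2}$$

*Proof.* Put $Y_s=Y+s(P-Y)$. Apply $\log Z=\int_0^1(Z-I)(I+s(Z-I))^{-1}ds$ to $Z=Y^{-1}P$. This gives $\exp_Y^{-1}P=\int_0^1(P-Y)Y_s^{-1}Y\,ds$. Now substitute $Y=Y_s-s(P-Y)$ in the last factor. □

**Lemma 2.3.** *Let $\|P-I\|_F\le1/20$ and $\phi=d^2(\cdot,P)$.*

*(i) The function $\phi$ is convex in the ordinary sense on $\{Y:0\prec Y\prec eP\}$. This set contains $\{\phi<1\}$.*

*(ii) On $\mathcal U=\{Y:\|Y-I\|_F\le1/4\}$, we have $\phi<1$. With respect to $\|\cdot\|_F$, the function $\phi$ is 8-Lipschitz on $\mathcal U$ and its Hessian is at most 16.*

*Proof.* The trace of a convex function of a symmetric matrix is convex, and $\log^2$ is convex on $(0,e)$. This proves (i). For $Y\in\mathcal U$, the spectrum of $P^{-1/2}YP^{-1/2}$ lies in $[1/2,2]$, where $(\log^2)''\le14$. Hence the Hessian is at most $14\|P^{-1}\|^2\le16$. The other bounds follow because $\phi$ and its gradient vanish at $P$, and $\|Y-P\|_F\le0.3$. □

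**Definition 2.4.** In the following two problems, the input consists of $n\geq2$ and $\varepsilon\in\{1/2,1/4,\dots\}$.

**(FP)** A continuous quasinonexpansive mapping $T:\mathbb P_n\to\mathbb P_n$ has a unique fixed point, at distance at most 1 from $I$. An oracle returns $TY$ at a query point $Y$. Find $Y$ with $d(Y,TY)\le\varepsilon$.

**(CF)** A closed geodesic convex set $C$ lies in the closed unit ball about $I$ and contains a ball of radius ε. At a query point $Y$, an oracle either confirms that $Y\in C$, or returns a unit tangent vector $G$ with $\langle G,\exp_Y^{-1}X\rangle_Y>0$ for all $X\in C$. Find $Y\in C$.

Algorithms are randomized oracle Turing machines, and their queries and outputs are rational matrices. Each query specifies a number of binary places in unary. The oracle answers to that precision, by an arbitrary fixed rule. A problem is *solvable in polynomial time* if, for some integer $c_0$, an algorithm stops within $(n+\log_2(1/\varepsilon))^{c_0}$ steps and succeeds with probability at least $2/3$ for every valid oracle.

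A continuous mapping is demiclosed. Thus (FP) is a special case of the problem in [2], with one mapping and the zero function.

**Remark 2.5.** Let $T$ be $\varkappa$-demicontractive, $P\in Fix(T)$ and $g=\exp_Y^{-1}TY$. By (2.1),

$$\langle g,\exp_Y^{-1}P\rangle_Y\ge\tfrac{1-\varkappa}{2}\|g\|_Y^2.$$

So if $d(Y,TY)>\varepsilon$, then $g$ separates $Y$ from the ball of radius $(1-\varkappa)\varepsilon/2$ about $P$. In Euclidean space, this is the information that the ellipsoid method needs. On $\mathbb P_n$, the method of [17] then solves (FP) and (CF) with polynomially many exact oracle calls, if computation is free. Counting oracle calls alone therefore cannot prove our result.

**Lemma 2.6.** [9] *If $\zeta_1,\dots,\zeta_N$ are independent and each takes values in an interval of length $L$, then, for $z>0$,*

$$\Pr\Big(\sum_i(\zeta_i-\mathbb E\zeta_i)\le-z\Big)\le\exp\big(-2z^2/(NL^2)\big).$$

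A *branching program* is a directed acyclic graph with a starting state. Each non-terminal state reads one input bit and moves accordingly, and each terminal state is labelled $\pm1$. The *size* is the number of states. Fixing some input bits does not increase the size.

A family of random functions $\{0,1\}^m\to\{\pm1\}$, $m\geq1$, is *pseudorandom* if every randomized algorithm that has oracle access and runs in time polynomial in $m$ has negligible advantage in distinguishing it from a uniformly random function. Our hypothesis is the following.

**(H)** There is a pseudorandom family all of whose members have branching programs of size $m^{O(1)}$.

**Lemma 2.7.** [14] *If no randomized polynomial-time algorithm factors a random Blum integer with non-negligible probability, then there is a pseudorandom family whose members have threshold circuits of constant depth and polynomial size.*

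Here a Blum integer is a product of two primes congruent to 3 modulo 4. Such circuits can be converted into formulas, and hence into branching programs, of polynomial size. So the hardness of factoring implies (H).

## 3. Main Results

The following theorem is unconditional.

**Theorem 3.1.** *Suppose that (FP) or (CF) is solvable in polynomial time. Then there are an integer $J$ and a randomized test with the following properties. The test receives the table of a function $W:\{0,1\}^r\to\{\pm1\}$, where $r$ is a multiple of $J+9$, and runs in time $2^{O(r)}$. Moreover:*

*(a) it accepts a uniformly random $W$ with probability tending to 0 as $r\to\infty$;*

*(b) for large $r$, it accepts with probability at least $1/2$ every $W$ that has a branching program of size at most $2^{r/(2J(J+9))}$.*

*Proof.* Let $c_0$ be the exponent of the given algorithm, and put $J=2000c_0$. Write $2^r=k^{J+9}$. Throughout the proof, $k$ is a sufficiently large power of two, and

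$$\lambda=k^9,\qquad \mu=\lfloor k^{1/(2J)}\rfloor,\qquad \Gamma=k^{25},\qquad \theta=\Gamma^{-2k}.$$

Arrange the table as $W(q,\beta)$, with $0\le q<k^J$ and $1\le\beta\le\lambda$. We call the row $W(q,\cdot)$ the *$q$th password*. Given digits $t_1,\dots,t_{j-1},t\in\{0,\dots,k-1\}$, let $q_j(t)$ be the number whose $J$ digits in base $k$ are $t_1,\dots,t_{j-1},t,0,\dots,0$, the most significant first.

We call $W$ *easy* if it has a branching program of size at most $\mu$. The program will be used only in the analysis. All procedures executed by the test use only the table.

**(I) Variables and their targets.**

Consider the following ordered rooted tree. Each node has a *stage* in $\{1,\dots,2J\}$, and the root has stage $2J$. The children of a node of stage $h$ form three consecutive *groups*. Each group consists of $\mu+1$ consecutive *rows*, and each row consists of one node of each stage $1,\dots,h-1$, in this order. By induction, the tree has $(3\mu+4)^{2J-1}\le k/2$ nodes.

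Let $\mathcal K=\{0,\dots,k-1\}\times\{1,\dots,\lambda\}$. Each node $\nu$ carries a vector of real *variables* $x^\nu=(x^\nu_{t,\beta})_{(t,\beta)\in\mathcal K}$. Nodes of stage $2j-1$ are meant to hold passwords. Nodes of stage $2j$ are meant to hold the digit $t_j$, in the form $x^\nu_{t,\beta}=\mathbf 1[t=t_j]$.

A *chain* at $\nu$ is a polynomial

$$\pi(x)=\alpha_0X_1\alpha_1\cdots X_p\alpha_p,\qquad X_i=\operatorname{diag}(x^{\nu_i}). \tag{3.1}$$

Here $\nu_1,\dots,\nu_p$ are distinct children of $\nu$, listed from left to right, so $p\le k$. The factor $\alpha_0$ is a row, $\alpha_p$ is a column, and the other $\alpha_i$ are square matrices. All their entries lie in $\{0,\pm1\}$. For $p=0$, a chain is a constant. A product of chains that use successive stretches of children is again a chain.

Suppose that $W$ is easy, and let $\nu$ have stage $2j-1$ or $2j$. For fixed $(t,\beta)$, the value $W(q_j(t),\beta)$ is computed from $t_1,\dots,t_{j-1}$ by a program with at most $\mu$ states. Read these digits cyclically $\mu$ times, and let the program advance whenever it asks for a bit of the digit being read. At the end, the program is in a terminal state.

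This computation is a chain on the first $\mu$ rows of any one group. Indeed, number the states within $\{1,\dots,\lambda\}$, and treat unused numbers as terminal states. If the $i$th reading concerns $t_{j'}$, let $\nu_i$ be the next child of stage $2j'$. Define the factors as follows:

- the entry $(t',\xi)$ of $\alpha_0$ is 1 if $\xi$ is the starting state, and 0 otherwise;
- the entry $((t',\xi),(t'',\xi'))$ of $\alpha_i$ is 1 if the $i$th reading takes $\xi$ to $\xi'$ on the digit $t'$, and 0 otherwise;
- the entry $(t',\xi)$ of $\alpha_p$ is the label reached from $\xi$ by the last reading on the digit $t'$, or 0 if that state is not terminal.

For $j=1$, the chain is simply the constant $W(q_1(t),\beta)$. Denote the chain built on group $i\in\{1,2,3\}$ by $\widehat W^{(i)}_{t,\beta}$.

We now give every variable a *target* $\Phi^\nu_{t,\beta}(x)$. At stage $2j-1$, put $\Phi^\nu_{t,\beta}=\widehat W^{(1)}_{t,\beta}$. At stage $2j$, let $\nu(i)$ be the child of stage $2j-1$ in the last row of group $i$, and put

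$$M_t^{(i)}=\frac1\lambda\sum_{\beta}\widehat W^{(i)}_{t,\beta}\,x^{\nu(i)}_{t,\beta},\qquad H_t=\operatorname{maj}\big(M_t^{(1)},M_t^{(2)},M_t^{(3)}\big),\qquad \Phi^\nu_{t,\beta}=H_t-H_{t+1}.$$

Here $H_k=0$ and $\operatorname{maj}(y_1,y_2,y_3)=y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3$. Each target is a linear combination of chains, and the absolute values of its coefficients sum to at most 10.

**(II) A procedure that points toward a target.**

Given $x$ and any table $W$, we check the stages in increasing order. The procedure stops as soon as it returns a variable and a sign $\sigma$. Ties are broken by a fixed rule.

*Check of stage $2j-1$.* If a variable of this stage has absolute value greater than 2, return it with the sign opposite to its own. Otherwise, let $t_j$ be the largest $t\geq1$ such that

$$\Big|\frac1\lambda\sum_\beta x^\nu_{t,\beta}\,W(q_j(t),\beta)\Big|>k^{-4} \tag{3.2}$$

for some node $\nu$ of this stage. Put $t_j=0$ if there is no such $t$. If $|W(q_j(t),\beta)-x^\nu_{t,\beta}|>k^{-4}$ for a variable of this stage with $t\le t_j$, return it with the sign of this difference.

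*Check of stage $2j$.* If $|\mathbf 1[t=t_j]-x^\nu_{t,\beta}|>k^{-7}$ for a variable of this stage, return it with the sign of this difference.

*Final rule.* If all checks are passed, let $q=q_J(t_J)$. If $q=k^J-1$, *give up*. Otherwise $q+1=q_j(t_j+1)$, where $j$ is the last index with $t_j<k-1$. Take a node $\nu$ of stage $2j-1$. Since (3.2) fails for $t=t_j+1$, averaging over $\beta$ shows that some $\beta$ satisfies

$$W(q+1,\beta)\big(W(q+1,\beta)-x^\nu_{t_j+1,\beta}\big)\ge1/2.$$

Return this variable with the sign $W(q+1,\beta)$.

We claim that, for easy $W$, the returned variable satisfies

$$\sigma\big(\Phi^\nu_{t,\beta}(x)-x^\nu_{t,\beta}\big)\ge k^{-7}/2. \tag{3.3}$$

Let $\|\cdot\|_\infty$ denote the maximal absolute row sum. Suppose that $\nu_i$ belongs to an even stage that has passed its check. Each row of $\alpha_{i-1}$ has at most $k$ nonzero entries. Hence $\alpha_{i-1}X_i$ is within $k^{-6}$, in this norm, of its value on the exact digit, and that value has norm at most 1. Therefore, once the stages below $2j-1$ have passed,

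$$|\widehat W^{(i)}_{t,\beta}-W(q_j(t),\beta)|\le(1+k^{-6})^k-1\le2k^{-5}.$$

This proves (3.3) for the odd stages and for the final rule.

If stage $2j-1$ has also passed, then each $M_t^{(i)}$ is within $2k^{-4}$ of $\mathbf 1[t\le t_j]$. The gradient of maj vanishes at $(0,0,0)$ and at $(1,1,1)$. Expanding at these points gives $|H_t-\mathbf 1[t\le t_j]|\le16k^{-8}$. So the targets at stage $2j$ are within $32k^{-8}$ of $\mathbf 1[t=t_j]$, and (3.3) follows.

We record one more bound. Each of our chains reads at most three nodes of odd stage, and each such reading selects a single coordinate. The row sum estimates therefore give:

(∗) *If every $X_i$ in one of our chains is zero or belongs to a stage that has passed, then all entries of every product of consecutive factors in (3.1) are at most 32 in absolute value.*

**(III) A random matrix that encodes the targets.**

Write the tree as a string of matched brackets. Each node then has an opening position and a closing position, and the *interval* of the node runs from one to the other. There are at most $k$ positions, and any two intervals are nested or disjoint.

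An *index* $u$ consists of a position $[u]$ and an element of $\mathcal K$. There are $w\le k^{11}$ indices. The variable $x^\nu_{t,\beta}$ owns the two indices with element $(t,\beta)$ at the opening and closing positions of $\nu$. We call these indices *partners*, and denote the partner of $u$ by $\bar u$.

We identify $x$ with the $w\times w$ matrix that has each variable in the row of its opening index and the column of its closing index, and zeros elsewhere. Then $x^2=0$. Put

$$\delta_p=\int_0^1s^p(1-s)^p\,ds=\frac{(p!)^2}{(2p+1)!}\ge\frac{4^{-p}}{2p+1}.$$

For easy $W$, define a random matrix $a^0$ as follows. Choose one of the $w/2$ variables uniformly, and call it *active*. Write its target as $\sum_i\kappa_i\pi_i$, and choose the chain $\pi_i$ with probability proportional to $|\kappa_i|$. Put

$$\Lambda=\frac w2\operatorname{sign}(\kappa_i)\sum_{i'}|\kappa_{i'}|.$$

Write the chosen chain as in (3.1), and let $u_0$ be the opening index of the active variable. For $p\geq1$, the matrix $a^0$ has the following nonzero blocks:

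- $\Lambda4^{-p}\delta_p^{-1}\alpha_0$, from $u_0$ to the opening position of $\nu_1$;
- $4\alpha_i$, from the closing position of $\nu_i$ to the opening position of $\nu_{i+1}$, for $1\le i<p$;
- $4\alpha_p$, from the closing position of $\nu_p$ to $\bar u_0$.

For $p=0$, its only nonzero entry is $\Lambda\alpha_0$, at $(u_0,\bar u_0)$. In both cases,

$$(a^0)^2=0,\qquad |a^0_{uv}|\le15k^{12},\qquad \delta_p\big(a^0(xa^0)^p\big)_{u_0\bar u_0}=\Lambda\,\pi_i(x). \tag{3.4}$$

Let $D$ be a random diagonal sign matrix, independent of $a^0$. Its signs are equal on partners, and they are uniform and independent for different variables. Thus $DxD=x$. Put $a=Da^0D$ and

$$\omega(u,v)=\max\{1,|[u]-[v]|\}.$$

Finally, let $A$ be the symmetric matrix with $A_{uv}=\theta^{\omega(u,v)}a_{uv}$ for $[u]\le[v]$. Its entries are so small that $I+A$ is positive definite.

**(IV) A cut that is correct on average.**

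Let $B$ be a rational symmetric $w\times w$ matrix whose entries are at most $1/(10w)$ in absolute value. We describe a polynomial-time *block routine*, which uses only $B$ and the table $W$. It either gives up, or returns indices $u,v$ and a rational number $c$ with $|c|\le\theta^{-k}$.

For easy $W$, put $V=\exp_{I+B}^{-1}(I+A)$. We shall prove that, unless the routine gives up,

$$cV_{uv}\ \text{ takes values in an interval of length 1, and }\ \mathbb E(cV_{uv})\ge\Gamma^{-34}. \tag{3.5}$$

For $0<\varrho\le1$, put $\|X\|_{(\varrho)}=w\max_{u,v}|X_{uv}|\varrho^{-\omega(u,v)}$. This norm is submultiplicative, because $\omega$ satisfies the triangle inequality. By (3.4), $\|A\|_{(\varrho)}\le1/100$ whenever $\varrho\ge\Gamma\theta$.

*Case 1: $\|B\|_{(\Gamma\theta)}>1/10$.* The routine returns a pair $(u,v)$ that maximizes $(10w|B_{uv}|)^{1/\omega(u,v)}$, together with $c=-1/B_{uv}$. The maximum $\varrho$ lies in $(\Gamma\theta,1]$. We have $\|B\|_{(\varrho)}=1/10$, attained at $(u,v)$, and $|B_{uv}|\ge\theta^k$. Expanding the inverse in (2.2) gives

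$$\|V+B\|_{(\varrho)}\le0.01+\frac12\cdot\frac{0.11^2}{0.9}<0.02.$$

Hence $0.8\le cV_{uv}\le1.2$, which proves (3.5).

*Case 2: $\|B\|_{(\Gamma\theta)}\le1/10$.* Put $b_{uv}=\theta^{-\omega(u,v)}B_{uv}$ if $[u]<[v]$, and $b_{uv}=0$ otherwise. We read the variables from the entries $b_{u\bar u}$ with $u$ an opening index.

Call a pair $(u,v)$ *stray* if $[u]<[v]$ and $v\neq\bar u$. Its *type* $\iota\in\{0,1,2\}$ is the number of true statements among "$u$ is an opening index" and "$v$ is a closing index". A stray pair is *large* if $|b_{uv}|>\Gamma^{5\iota-30}$.

The routine runs the procedure of (II), with one addition. Just before the check of stage $h$, it looks for large stray pairs that lie in the interval of a node of stage $h$. If there are any, it stops and selects one with the smallest $\omega(u,v)$, with $\sigma=-\operatorname{sign}b_{uv}$. If instead the procedure returns a variable and a sign $\sigma$, the routine selects the opening and closing indices $(u,v)$ of that variable. In both situations, it returns $(u,v)$ and

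$$c=\sigma\,\theta^{-\omega(u,v)}/(8\Gamma^3).$$

To verify (3.5), expand the entry $(u,v)$ of (2.2) as a sum over walks from $u$ to $v$. A walk whose positions increase strictly has total $\omega$-weight $\omega(u,v)$. Every other walk has weight at least $\omega(u,v)+1$. Each matrix factor has norm at most 0.11 in $\|\cdot\|_{(\Gamma\theta)}$, so these other walks contribute at most $(\Gamma\theta)^{\omega(u,v)+1}$ in total.

An increasing walk with at least two steps uses only pairs whose range of positions is a proper subinterval of the range from $[u]$ to $[v]$. Replace all other entries of $b$ by zero. Write the resulting matrix as $\tilde x+\gamma$, where $\tilde x$ holds the variables and $\gamma$ holds the stray entries. With $z=a-\tilde x$, we obtain

$$\big|\theta^{-\omega(u,v)}V_{uv}+b_{uv}-F_{uv}\big|\le\Gamma^k\theta=\Gamma^{-k}, \tag{3.6}$$

where

$$F=a-\int_0^1s\,(z-\gamma)\big(I+sa+(1-s)(\tilde x+\gamma)\big)^{-1}(z-\gamma)\,ds.$$

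By the order of the checks, every node retained in $\tilde x$ belongs to a stage that has passed, and no entry retained in $\gamma$ is large. In particular, $\|\gamma\|\le w\Gamma^{-20}\le\Gamma^{-19}$.

Put $R_s=(I+sa+(1-s)\tilde x)^{-1}$. We claim that

$$\|z\|\le\Gamma,\qquad \|R_s\|\le\Gamma. \tag{3.7}$$

The first bound follows from (3.4). Since $a^2=\tilde x^2=0$, the matrix $R_s$ is a sum of at most $2k$ alternating words in $a$ and $\tilde x$, with scalar coefficients. A word with $i\geq1$ letters $a$ has at least $i-1$ letters $\tilde x$, so its coefficient is at most $4^{1-i}$ in absolute value. By (∗) and the definition of $a^0$, its entries are at most $32\cdot15k^{12}\cdot4^i$ in absolute value. Hence $\|R_s\|\le w\cdot2k\cdot1920k^{12}\le\Gamma$.

By (3.7), the inverse in the definition of $F$ has norm at most $2\Gamma$. Thus $|F_{uv}|\le3\Gamma^3$, and (3.6) gives the first assertion of (3.5).

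Applying the resolvent identity twice, we get $F=F^0+F^1+F^2$, where

$$F^0=a-\int_0^1s\,zR_sz\,ds,\qquad F^1=\int_0^1s\,\big(\gamma R_sz+zR_s\gamma+(1-s)zR_s\gamma R_sz\big)\,ds,$$

and

$$\|F^1\|\le2\Gamma^4\|\gamma\|\le2\Gamma^{-15},\qquad \|F^2\|\le3\Gamma^5\|\gamma\|^2\le3\Gamma^{-33}. \tag{3.8}$$

*Suppose first that $(u,v)$ is the pair of a variable.* This variable has been removed from $\tilde x$. So a walk from $u$ in the letters $a,\tilde x$ must begin with $a$, which is possible only if the variable is active. In that event, the only word leading to $v$ is $a(\tilde xa)^p$. Its coefficient in $F^0$ is $\delta_p$, and the signs of $D$ cancel. By (3.4) and the choice of $\Lambda$, the mean $\mathbb EF^0_{uv}$ equals the target of the variable. Now (3.3), (3.6) and (3.8) give

$$\mathbb E\big(\sigma\theta^{-\omega(u,v)}V_{uv}\big)\ge k^{-7}/4.$$

*Suppose next that $(u,v)$ is a stray pair of type $\iota$.* Every word in $a,\tilde x$ is the corresponding word in $a^0,\tilde x$ conjugated by $D$. Hence $\mathbb EF^0_{uv}=0$. Likewise, the coefficient of $\gamma_{u'v'}$ in $F^1_{uv}$ has the form

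$$D_{uu}D_{u'u'}D_{v'v'}D_{vv}\cdot K,$$

where $K$ does not depend on $D$, and $|K|\le2\Gamma^4$. Only stray pairs $(u',v')\neq(u,v)$ occur. They satisfy $[u]\le[u']<[v']\le[v]$, and equality of positions forces equality of the corresponding indices.

The product of the four signs has mean zero unless the signs pair off. The indices $u$ and $v$ belong to different variables. We cannot pair $u$ with $v'$ and $u'$ with $v$, because then two intervals would cross or $(u',v')$ would not be stray. So only $u'\in\{u,\bar u\}$ and $v'\in\{v,\bar v\}$ remain.

Passing from $u$ to $\bar u$ moves to the right, and so replaces an opening index by a closing one. Passing from $v$ to $\bar v$ does the opposite. Therefore at most three pairs remain, and each has type less than $\iota$. It follows that $|\mathbb EF^1_{uv}|\le6\Gamma^{5\iota-31}$. Since $-\sigma b_{uv}>\Gamma^{5\iota-30}$, the bounds (3.6) and (3.8) give

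$$\mathbb E\big(\sigma\theta^{-\omega(u,v)}V_{uv}\big)\ge\Gamma^{-30}/2.$$

In both situations, division by $8\Gamma^3$ completes the proof of (3.5).

**(V) The mapping and the convex set.**

Put

$$N=\Gamma^{69},\qquad n=Nw,\qquad \Theta=N\theta^{-k},\qquad \tau=\Theta^{-3},\qquad \varepsilon=\tau/8.$$

Then $n\le k^{1736}$ and $\log_2(1/\varepsilon)=O(k^2\log k)\le n$. It is essential that the exponent 1736 does not depend on $J$.

Let $\Pi$ be the operation that keeps the $N$ diagonal blocks of size $w$ and erases all other entries. For $Y\in\mathbb P_n$, put

$$\mathcal RY=\Pi\Big(I+\frac{Y-I}{\max\{1,\,20w|Y-I|\}}\Big).$$

Triangulate the space of block diagonal symmetric matrices by Kuhn's triangulation [13], with the entries as coordinates and with mesh $\tau^2$. A simplex containing a given point, and the barycentric coordinates of that point, are found by sorting fractional parts. We call the vertices of the simplex found for $\mathcal RY$ the *vertices of $Y$*. There are at most $n^2$ of them. Each such vertex $Z$ satisfies

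$$\|Z-\mathcal RY\|_F\le n\tau^2,\qquad |Z-I|\le1/(10w).$$

At a vertex $Z=\operatorname{diag}(Z_1,\dots,Z_N)$, apply the block routine to each $Z_i-I$. If it never gives up, let $(u_i,v_i,c_i)$ be the outputs. Let $E$ be the block diagonal symmetric matrix such that

$$\operatorname{tr}(EX)=\sum_ic_i(X_i)_{u_iv_i}$$

for all symmetric $X=\operatorname{diag}(X_1,\dots,X_N)$. Then $\|E\|_F\le\Theta$. Put

$$S_0Z=Z+\tau ZEZ.$$

Interpolate $S_0$ affinely on the simplices, and put $S=S_0\circ\mathcal R$ wherever this is defined. For rational $Y$, the matrix $SY$ is rational and is computable in polynomial time from $Y$ and $W$.

Now suppose that $W$ is easy. Let $A_1,\dots,A_N$ be independent copies of $A$, and put

$$P=\operatorname{diag}(I+A_1,\dots,I+A_N),\qquad \phi=d^2(\cdot,P).$$

Then $\|P-I\|_F\le n\Gamma\theta$, so Lemma 2.3 applies. Call a vertex $Z$ *regular* if $S_0Z$ is defined and $\phi(S_0Z)\le\phi(Z)-\tau$. For each fixed vertex $Z$ at which $S_0$ is defined, we claim that

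$$\Pr(Z\text{ is not regular})\le e^{-\Gamma/2}. \tag{3.9}$$

Indeed, by (3.5) and Lemma 2.6, outside an event of this probability we have

$$\operatorname{tr}(E\exp_Z^{-1}P)\ge N\Gamma^{-34}/2\ge1.$$

The derivative of $\phi$ at $Z$ in the direction $ZEZ$ is $-2\operatorname{tr}(E\exp_Z^{-1}P)$, and $\|ZEZ\|_F\le2\Theta$. Hence Lemma 2.3 gives

$$\phi(S_0Z)\le\phi(Z)-2\tau+32\tau^2\Theta^2\le\phi(Z)-\tau.$$

Put $T_0Z=S_0Z$ at regular vertices, and $T_0Z=P$ at all other vertices. Interpolate affinely, and put $T=T_0\circ\mathcal R$. This is a continuous mapping of $\mathbb P_n$ into $\mathcal U$. We prove that, for every outcome of $P$,

$$d(TY,P)\le\max\{d(Y,P)-2\varepsilon,\,0\},\qquad Y\in\mathbb P_n. \tag{3.10}$$

First we check that $\phi(\mathcal RY)\le\phi(Y)$. This is clear if $\phi(Y)\ge1$. Otherwise we may use the convexity in Lemma 2.3(i). The radial step in $\mathcal R$ moves $Y$ only when $|Y-I|>1/(20w)$. In that event,

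$$d(I,Y)\ge\log(1+\|Y-I\|_F)\ge\frac1{40wn}\ge2d(I,P).$$

Thus $\phi(I)\le\phi(Y)$, and the radial step does not increase $\phi$. Neither does $\Pi$, because it is an average of conjugations by sign matrices that fix $P$.

Next, every vertex $Z$ of $Y$ satisfies $|\phi(Z)-\phi(\mathcal RY)|\le8n\tau^2\le\tau/2$. By convexity,

$$\phi(TY)\le\max\{\phi(\mathcal RY)-\tau/2,\,0\}.$$

Since $\phi(\mathcal RY)\le1$, taking square roots proves (3.10). In particular, $T$ is quasinonexpansive and $Fix(T)=\{P\}$. So $T$ is an instance of (FP).

For (CF), let $C$ be the closed ball of radius ε about $P$. Given $Y\notin C$, put $g=\exp_Y^{-1}TY$ and $g'=\exp_Y^{-1}P$. All norms in the next formula are taken at $Y$. By the arithmetic–geometric mean inequality, (2.1) and (3.10),

$$\frac{\langle g,g'\rangle}{\|g\|}=\frac{\|g\|^2+\|g'\|^2-\|g'-g\|^2}{2\|g\|}\ge\sqrt{\|g'\|^2-\|g'-g\|^2}\ge d(Y,P)-d(TY,P)>\varepsilon.$$

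By (2.1) again, $G=g/\|g\|_Y$ is a valid answer of a separation oracle for $C$. For both problems, we fix a polynomial-time rule that produces the requested binary places from the rational matrices $Y$ and $TY$.

Finally, if all vertices of $Y$ are regular, then each of them satisfies $\phi(Z)\ge\tau$, and so $\phi(Y)\ge\tau/2$. Together with (3.10), this gives

$$TY=SY,\qquad Y\notin C,\qquad d(Y,TY)\ge2\varepsilon. \tag{3.11}$$

**(VI) The test.**

Put $Q=(4n)^{c_0}$, so that $Q+1<k^J-1$. Given $W$, the test runs the algorithm on the input $(n,\varepsilon)$ for at most $Q$ steps. It answers the queries by the rules of (V), with $SY$ in place of $TY$. In (CF), it never confirms membership. The output of the algorithm is treated as one further query.

Number the queries $i=1,2,\dots$. We say that query $i$ *anticipates* if, in one of the block routines that it triggers, (3.2) is found to hold for some $t\geq1$ with $q_j(t)\ge i$. The test accepts as soon as a query anticipates. It rejects if the run ends without anticipation. If $SY=Y$ occurs without anticipation, the test also stops and rejects. Its running time is $k^{O(1)}=2^{O(r)}$, where the constants depend on $c_0$.

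Suppose that query $i$ does not anticipate. By induction on $j$, we have $q_j(t_j)\le i-1$ in each of its block routines. Hence none of these routines gives up, and the answer is determined by the query and the passwords with indices $0,\dots,i$.

*Proof of (a).* Let $W$ be uniformly random. Modify the simulation so that, at query $i$, condition (3.2) is declared false whenever $q_j(t)\ge i$. If the final rule then finds no suitable $\beta$, stop. The modified run agrees with the original run up to the first anticipation.

In the modified run, query $i$ is determined by the coins of the algorithm and the passwords with indices less than $i$. It is therefore independent of all the other passwords. When (3.2) is examined, the variables in it are bounded by 2. By Lemma 2.6, any fixed vector of this kind satisfies (3.2) against an independent password with probability at most

$$2\exp(-\lambda k^{-8}/8)=2e^{-k/8}.$$

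There are only $k^{O(1)}$ choices of a query, a vertex, a block, a node, a digit and a password. Hence the test accepts with probability at most $k^{O(1)}e^{-k/8}$, which tends to 0.

*Proof of (b).* Let $W$ be easy, and draw $P$ independently of the coins of the algorithm. The run of the test does not depend on $P$. In a rejecting run, $S_0$ is defined at all the vertices encountered, and there are at most $(Q+1)n^2$ of them. By (3.9), they are all regular except with probability $(Q+1)n^2e^{-\Gamma/2}$.

If they are all regular, then (3.11) shows that the run coincides with the run on the true instance constructed in (V), and that the algorithm fails on this instance. Therefore

$$\Pr(\text{the test rejects})\le\frac13+(Q+1)n^2e^{-\Gamma/2}\le\frac12.$$

The theorem is proved. □

**Corollary 3.2.** *If (H) holds, then neither (FP) nor (CF) is solvable in polynomial time. In particular, this is so if factoring Blum integers is hard in the sense of Lemma 2.7.*

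*Proof.* Suppose that one of the problems is solvable in polynomial time, and take $J$ and the test from Theorem 3.1. Let the functions in (H) have branching programs of size at most $m^{c_1}$. Choose the least multiple $r$ of $J+9$ with $2^{r/(2J(J+9))}\ge m^{c_1}$. Then $r=O(\log m)$, and $r\le m$ for large $m$.

Given an oracle for a function on $\{0,1\}^m$, set the last $m-r$ input bits to zero, tabulate the restriction and run the test. This takes time polynomial in $m$. Members of the family are accepted with probability at least $1/2$, while a uniformly random function is accepted with probability $o(1)$. This contradicts (H). □

**Remark 3.3.** Corollary 3.2 remains true if the mapping in (FP) is also required to be $(1+2^{-n})$-Lipschitz.

Indeed, a unit tangent vector $U$ at $Y$ satisfies $|U|\le n(1+|Y-I|)$. It follows that $\mathcal R$ is $4n$-Lipschitz from $d$ to $\|\cdot\|_F$. The piecewise affine mapping $T_0$ is $n^2\tau^{-2}$-Lipschitz for $\|\cdot\|_F$. Hence $T$ is $2^n$-Lipschitz for $d$ when $k$ is large. By convexity of the distance,

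$$T'Y=\exp_Y\big(4^{-n}\exp_Y^{-1}TY\big)$$

defines a quasinonexpansive and $(1+2^{-n})$-Lipschitz mapping. It has the same fixed point as $T$, and $d(Y,T'Y)=4^{-n}d(Y,TY)$. The proof of Theorem 3.1 applies to $T'$ with the accuracy $4^{-n}\varepsilon$ and the same $Q$.

## 4. Conclusion

Demicontractive fixed point problems can be solved in polynomial time in Euclidean space, and the convergence theorem of [2] holds on every finite dimensional Hadamard manifold. We have shown that, under (H), polynomial-time solvability fails on positive definite matrices, already for one continuous quasinonexpansive mapping given by an oracle. Under the same hypothesis, no analogue of the ellipsoid method that works with arbitrary separating half-spaces runs in polynomial time on this manifold.

The lower bound is asymptotic, and we have not tried to reduce its exponents. Our mappings can have Lipschitz constant $1+2^{-n}$, but the argument does not reach the constant 1. We do not know whether fixed points of nonexpansive mappings, or zeros of monotone vector fields, can be approximated in polynomial time on $\mathbb P_n$.
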